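# When Does the Empirical Risk Minimizer Catch Up with a Single Pass?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frostig, Ge, Kakade, and Sidford gave a streaming algorithm whose excess risk approaches $\sigma^2/N$, the asymptotic risk of the empirical risk minimizer (ERM). Their guarantee for the ERM itself needs an extra hypothesis. Each loss must have an $L_3$-Lipschitz Hessian, and $N$ must be at least of order $(L_3\sigma)^2$. We determine how far this requirement can be weakened. For smooth convex losses with condition number $\kappa$ and an $M$-self-concordant mean, we prove the following, up to logarithmic factors.

1. The ERM attains its asymptotic risk in probability, including the leading constant, once $N\gg\kappa+M^2\sigma^2+(\kappa L_3\sigma)^{2/3}$.
2. The exponent $2/3$ is optimal. Even when the population risk is exactly $\frac12\|w\|^2$, the unique ERM can exceed $\sigma^2/N$ by a factor $(\kappa L_3\sigma)^2/N^3$. No larger factor is possible for quadratic population risks.
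3. If the empirical risk is minimized only to within a constant fraction of $\sigma^2/N$, the optimal exponent is $2$.

The upper bound holds even when the empirical Hessian fails to concentrate uniformly over a ball containing the estimator. It rests on a fixed-point construction in the Hoeffding decomposition of the sample.

## 1 Introduction

Let $\mathcal D$ be a distribution over convex functions on $\mathbb R^d$, and let $w_*$ minimize $P(w)=\mathbb E_{\psi\sim\mathcal D}[\psi(w)]$. Given independent samples $\psi_1,\dots,\psi_N$, the ERM minimizes
$$\widehat P_N(w)=\frac1N\sum_{i=1}^N\psi_i(w).$$
Classical asymptotics put its excess risk at $\sigma^2/N$, where
$$H=\nabla^2P(w_*),\qquad \sigma^2=\tfrac12\,\mathbb E\|\nabla\psi(w_*)\|_{H^{-1}}^2,\qquad \|x\|_A^2=x^\top Ax .$$

Frostig et al. (2015) showed that Streaming SVRG, a single-pass method, approaches this benchmark. They also gave a finite-sample analysis of the ERM. The two analyses treat third derivatives differently.

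The streaming analysis needs to control only the third derivative of the *mean* $P$, through a self-concordance parameter $M$. The ERM analysis needs the Hessian of *each loss* to be $L_3$-Lipschitz. It applies when
$$N\gtrsim\big(L_2+(L_1L_3)^2\big)\log(dN),\tag{1}$$
where $L_1\ge\sigma$ and $L_2$ bound the gradient and Hessian of a loss at $w_*$.

Averaging can make $P$ much smoother than the losses, so $M$ may be zero while $L_3$ is huge. There is then a long range of sample sizes in which the streaming algorithm is known to reach the benchmark and the ERM is not. We ask how much of this range reflects a real failure of the ERM.

### 1.1 This work

We give upper and lower bounds that agree up to logarithmic factors.

1. Once $M$ and $L_3$ are accounted for separately, the sample size needed by the ERM grows like $(\kappa L_3\sigma)^{2/3}$. It depends only logarithmically on the dimension.
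2. Below this sample size the ERM can lose to a single pass by a polynomial factor. This happens in polynomial dimension, with a quadratic $P$, and already for $\kappa=2$.
3. For every in-sample error $\varepsilon\le\sigma^2/N$, we find the worst-case excess risk of $\varepsilon$-approximate minimizers over problems with quadratic $P$.

| Estimator and analysis | Sample size needed to reach $\sigma^2/N$ | Exponent of $L_3$ |
|---|---|---|
| Streaming SVRG (Frostig et al.) | a function of $\kappa$, $M\sigma$, kurtosis, and initial error | $0$ |
| ERM (Frostig et al.) | $L_2+(L_1L_3)^2$ | at most $2$ |
| **This work:** ERM | $\kappa+M^2\sigma^2+(\kappa L_3\sigma)^{2/3}$ | exactly $2/3$ |
| **This work:** ERM with in-sample error a small constant times $\sigma^2/N$ | $\kappa+M^2\sigma^2+(L_3\sigma)^2$ | exactly $2$ |

*Table 1. Logarithmic factors are omitted. The first two guarantees hold in expectation, and the last two in probability.*

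The exponents can be understood as follows. The usual analysis requires the Hessians to be stable over the distance $\sigma/\sqrt N$, which gives exponent $2$. Convexity allows a weaker requirement. Curvature that persists over a distance $1/L_3$ creates a slope of order $1/L_3$, and that slope persists at all larger distances. We show that the ERM can climb this slope by a height of only about $\kappa\sigma^2/N^2$. It therefore strays by about $\kappa L_3\sigma^2/N^2$, and comparing this distance with $\sigma/\sqrt N$ gives exponent $2/3$.

### 1.2 Related work

**Finite-sample $M$-estimation.** One line of work controls the empirical Hessian on a ball containing the estimator (Frostig et al., 2015; Kuchibhotla, 2018; Ostrovskii and Bach, 2021). For general losses with Lipschitz Hessians, this leads to the quadratic dependence in (1). A second line uses empirical processes and pays for the dimension (Spokoiny, 2012). For example, the fast rates of Zhang et al. (2017) for general smooth losses use no third derivatives but require $N\gtrsim\kappa d$. Sharper results are known for structured problems such as linear prediction, including results obtained by leave-one-out arguments (El Karoui et al., 2013).

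**Failures of the ERM.** Shalev-Shwartz et al. (2009) and Feldman (2016) showed that the ERM can fail in high-dimensional Lipschitz convex optimization. Carmon et al. (2023) determined its sample complexity in that setting. Burla and Livni (2026) showed that a unique ERM can fail in linear dimension. These results do not address the benchmark $\sigma^2/N$ or the role of third derivatives.

**Instance-optimal streaming methods.** Li et al. (2022) and Jiang and Pananjady (2026) give variance-reduced methods with refined finite-sample guarantees. The latter also show that the ERM can have infinite *expected* error on quadratic problems. Our lower bounds concern its *typical* error.

**Comparison to related work.** We know of no earlier upper bound with exponent below $2$ for general losses that depends only logarithmically on $d$. We also know of no earlier lower bound that isolates the dependence on $L_3$.

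Several ingredients are borrowed. Like Carmon et al. (2023), we split each loss into a tangent and a nonnegative Bregman divergence. Our tangents, however, are taken at specially constructed data-dependent points. The idea of encoding the sample in the parameter and decoding it with a maximum of affine functions comes from lower bounds for gradient descent (Schliserman et al., 2025; Livni, 2024). Our example for approximate minimizers is a smoothed version of Feldman's packing construction, modified to have an exactly quadratic mean.

### 1.3 Organization

Section 2 states the main results, and Section 3 applies them to multi-pass solvers. Section 4 proves the upper bound. Section 5 constructs the examples. The appendices derive the corollaries and record two probabilistic tools.

## 2 Main results

The results of this section follow from Theorems 4.1, 5.1 and 5.2. The letters $c,C$ denote positive universal constants, and $c_\delta,C_\delta$ denote constants depending only on $\delta$. Their values may change between occurrences. We write $a\lesssim b$ for $a\le Cb$.

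A point $w$ is an *$\varepsilon$-ERM* if $\widehat P_N(w)\le\inf\widehat P_N+\varepsilon$. Let
$$\bar\xi=\nabla\widehat P_N(w_*),\qquad\text{so that}\qquad \mathbb E\big[\tfrac12\|\bar\xi\|_{H^{-1}}^2\big]=\frac{\sigma^2}N .$$
For a failure probability $\delta\in(0,\frac12]$, let
$$t=\log\frac{dN(1+L_3\sigma)}{\delta}.$$

### 2.1 Assumptions

**Assumption 2.1.** The matrix $H$ is positive definite, $0<\sigma<\infty$, and the following hold.

1. *(Smoothness)* Almost surely, $0\preceq\nabla^2\psi(w)\preceq\kappa H$ for all $w$.
2. *(Self-concordance)* $P$ is three times continuously differentiable, and its restriction $f$ to any line satisfies $|f'''|\le M(f'')^{3/2}$.
3. *(Lipschitz Hessians)* There is a random variable $L_3(\psi)$ with $\mathbb E L_3(\psi)\le L_3$ such that, for all $w,w'$,
$$\|H^{-1/2}(\nabla^2\psi(w)-\nabla^2\psi(w'))H^{-1/2}\|\le L_3(\psi)\,\|w-w'\|_H .$$

If the losses are $L$-smooth and $P$ is $\mu$-strongly convex, as in the analysis of Streaming SVRG, then item 1 holds with $\kappa=L/\mu$. In all cases $\kappa\ge1$. We do not assume bounded gradients or bounded kurtosis.

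### 2.2 Upper bound

**Corollary 1 (Reaching the benchmark).** *Suppose Assumption 2.1 holds, $0<\zeta\le c_\delta$, and*
$$\kappa t+M^2\sigma^2+(\kappa tL_3\sigma)^{2/3}\le\zeta N,\qquad 0\le\varepsilon\le\zeta\min\Big\{\frac{\sigma^2}N,\frac{\sigma}{L_3\sqrt N}\Big\}.$$
*Then with probability at least $1-\delta$, an ERM exists and every $\varepsilon$-ERM $w$ satisfies*
$$\Big|P(w)-P(w_*)-\tfrac12\|\bar\xi\|_{H^{-1}}^2\Big|\le C_\delta\sqrt\zeta\,\frac{\sigma^2}N .$$

### 2.3 Competing with a single pass

When $P$ is quadratic, any failure of the ERM comes from the individual losses. The size of that failure is governed by
$$\rho=\frac{NL_3^2}{\sigma^2}\Big(\varepsilon+\frac{\kappa\sigma^2}{N^2}\Big)^2 .$$
For the exact ERM, $\rho=(\kappa L_3\sigma)^2/N^3$.

**Corollary 2 (The worst-case ratio).** *Let $0\le\varepsilon\le\sigma^2/N$.*

*(a) Suppose Assumption 2.1 holds with $M=0$, and $N\ge C_\delta\kappa t$. With probability at least $1-\delta$, every $\varepsilon$-ERM has excess risk at most $C_\delta(1+t^2\rho)\,\sigma^2/N$.*

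*(b) Let $\kappa\ge2$, $N\ge160\kappa$, $\sigma$ and $L_3$ be such that*
$$\Lambda:=\frac{c\rho}{\log^2(N(1+\rho))}\ge1 .$$
*There is a problem in dimension at most $(\rho N)^C$ that satisfies Assumption 2.1 with these parameters and has $P(w)=\frac12\|w\|^2$. On this problem, with probability at least $0.9$, some $\varepsilon$-ERM has excess risk at least $\Lambda\sigma^2/N$. For $\varepsilon=0$, this point is the unique ERM.*

The problems in (b) have a constant population Hessian, so the bounded-Hessian guarantee of Frostig et al. applies with $\alpha=1$. Once $N/\kappa$ is large, Streaming SVRG has risk close to $\sigma^2/N$, plus its rapidly decaying initial-error term. Thus the ERM loses to a single pass by a factor of about $\rho$.

**Remark 1 (The other two terms).** Both are necessary for elementary reasons. If $\psi=0$ with probability $1-1/\kappa$ and $N\le\kappa/2$, then $\widehat P_N\equiv0$ with probability at least $\frac12$.

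For the term $M^2\sigma^2$, take $\psi(w)=P(w)+\xi w$ on $\mathbb R$, with $\xi\sim\mathcal N(0,2\sigma^2)$, $P'(0)=0$, and $P''(w)=\frac14+\frac34(1+b^2w^2)^{-1}$. One may take $L_3=b$ and $M=8b$. As $b^2\sigma^2/N\to\infty$, the excess risk of the ERM is asymptotic to four times $\frac12\bar\xi^2$. So the square in (1) is unavoidable as long as $L_3$ also serves as the bound on the third derivative of $P$.

**Remark 2 (Scope).** Our upper bound holds in probability and assumes global smoothness. The ERM theorem of Frostig et al. holds in expectation on a compact domain and assumes only local smoothness.

Our dependence on $\kappa$ is sharp when $L_3$ bounds the *mean* Lipschitz constant. If $L_3$ is instead an almost-sure bound, the exponent $2/3$ is still sharp, but our bounds on the sample size differ by a factor $\kappa^{2/3}$. We leave this factor and the logarithms open.

## 3 Application: multi-pass solvers and generalization

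Frostig et al. discuss running a linearly convergent solver on $\widehat P_N$ as an alternative to streaming. They conjecture that in-sample error can be related to excess risk tightly enough to justify this approach. Corollary 1 supplies such a relation, and Corollary 2 shows its limits. The natural stopping rule gives the following.

**Corollary 3 (Stopping at statistical precision).** *Let $\varepsilon=\zeta\sigma^2/N$ with $0<\zeta\le c_\delta$.*

*(a) Under Assumption 2.1, the conclusion of Corollary 1 holds if $\zeta N\ge2(\kappa t+M^2\sigma^2+L_3^2\sigma^2)$.*

*(b) Let $\Lambda\ge1$, $\kappa\ge2$ and $160\kappa\le N\le c\,\zeta^2L_3^2\sigma^2/\Lambda$. There is a problem satisfying Assumption 2.1 with $M=0$ on which, with probability at least $0.9$, some $\varepsilon$-ERM has excess risk at least $\Lambda\sigma^2/N$.*

Consider sample sizes well between $(\kappa L_3\sigma)^{2/3}$ and $(L_3\sigma)^2$, with $P$ quadratic. In this range the exact ERM reaches the benchmark, but optimizing to statistical precision does not guarantee this. An argument that uses only the in-sample error must drive that error below $\sigma/(L_3\sqrt N)$. A particular solver may of course do better than the worst $\varepsilon$-ERM.

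## 4 Analysis of the ERM

After an affine change of variables, we assume throughout this section that $w_*=0$ and $H=I$. Write
$$\xi_i=\nabla\psi_i(0),\qquad e_i(z)=\nabla\psi_i(z)-\nabla P(z),$$
$$D_i(w,z)=\psi_i(w)-\psi_i(z)-\langle\nabla\psi_i(z),w-z\rangle\ge0 .$$

We will express $\widehat P_N$ as an average over small random batches, and expand each batch around a center that is independent of it. Independence gives the batch curvature at its center. The difficulty is to make the gradients at the centers average to almost zero. Naive centers can leave a gradient of order $\sqrt\kappa\,\sigma/N$, which may be much larger than the slope $1/L_3$ supplied by curvature.

### 4.1 Common lemmas

Let $B=\{w:\|w\|\le1/(20M)\}$, with $B=\mathbb R^d$ if $M=0$. For $r=M\|w\|/2<1$, self-concordance gives $(1-r)^2I\preceq\nabla^2P(w)\preceq(1-r)^{-2}I$ (Nesterov, 2004, Theorem 4.1.6). Hence
$$\|\nabla^2P(w)-I\|\le\tfrac54M\|w\|\le\tfrac1{16}\qquad\text{for }w\in B.\tag2$$
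For fixed $z,z'\in B$, we have $\mathbb Ee_i(z)=0$. Co-coercivity of the gradient of a $\kappa$-smooth convex function gives
$$\mathbb E\|e_i(z)-e_i(z')\|^2\le\kappa\langle\nabla P(z)-\nabla P(z'),z-z'\rangle\le2\kappa\|z-z'\|^2.\tag3$$

**Lemma 1 (Inverting the gradient).** *There is a $2$-Lipschitz map $\pi:\mathbb R^d\to B$ with $\pi(0)=0$ such that, whenever $\|u\|\le1/(80M)$,*
$$\|\nabla P(\pi(v))-v\|\le40M\|v-u\|^2\qquad\text{for all }v .$$

*Proof.* Let $\Pi_B$ be the projection onto $B$, and let $A(w)=w+\nabla P(\Pi_Bw)-\Pi_Bw$. By (2), $A-\mathrm{id}$ is $\frac1{16}$-Lipschitz. So $A$ is a bijection that fixes $0$ and has a $2$-Lipschitz inverse. Put $\pi=\Pi_B\circ A^{-1}$. Then
$$\|\nabla P(\pi(v))-v\|=\operatorname{dist}(A^{-1}v,B)\le\Big(2\|v-u\|-\frac1{40M}\Big)_+ .$$
The claim follows from $(x-a)_+\le x^2/(4a)$. ∎

We use the Hoeffding, or Efron–Stein, decomposition (O'Donnell, 2014, Chapter 8). Let $S=(\psi_1,\dots,\psi_N)$, and let $\mathbb E_i$ denote integration over $\psi_i$. Every square-integrable $\mathbb R^d$-valued statistic is an orthogonal sum $U=\sum_{J\subseteq[N]}U_J$. Here $U_J$ depends only on the samples indexed by $J$, and $\mathbb E_iU_J=0$ for $i\in J$. Define
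$$\Pi_kU=\sum_{|J|\le k}U_J,\qquad \mathcal LU=\sum_J|J|\,U_J=\sum_i(U-\mathbb E_iU).$$

**Lemma 2 (Sums of centered terms).** *Suppose $\mathbb E_iX_i=0$ for each $i$. Then*
$$\Big\|\Pi_k\sum_iX_i\Big\|_{L^2}^2\le k\sum_i\|X_i\|_{L^2}^2,$$
*and $\langle X_i,X_j\rangle_{L^2}=\langle X_i-\mathbb E_jX_i,\;X_j-\mathbb E_iX_j\rangle_{L^2}$ for $i\ne j$.*

*Proof.* The $J$-component of $\sum_iX_i$ is $\sum_{i\in J}(X_i)_J$, a sum of $|J|$ terms. Apply Cauchy–Schwarz and sum over $|J|\le k$. For the identity, expand the right side. The $\mathbb E_i$ are commuting orthogonal projections, so the three extra terms vanish. ∎

### 4.2 Centers with cancelling gradients

Let $S'$ be an independent copy of $S$. For $\omega\subseteq[N]$, let $S^\omega$ be $S$ with the samples indexed by $\omega$ replaced by those of $S'$. From now on $\omega$ is random: it contains each index with probability $q$, independently of everything else.

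For quantities $a_i$ depending on $(S,S',\omega)$, define
$$\operatorname{Av}[a_i]=\mathbb E\Big[\frac1{qN}\sum_{i\in\omega}a_i\,\Big|\,S\Big]=\frac1N\sum_{i=1}^N\mathbb E[a_i\mid S,\ i\in\omega].$$
In particular, $\operatorname{Av}[\psi_i(w)]=\widehat P_N(w)$. Our reference point is $\bar w=\pi(-\bar\xi)$.

**Lemma 3 (Decoupled centers).** *Let $N\ge1000\kappa$ and $\kappa/N\le q\le\frac12$, and put $\gamma_q=q\sigma^2/N$. There is a statistic $U$ such that $V=U(S^\omega)$ and $z=\pi(V)$ satisfy:*

1. *$\mathbb E\|V+\bar\xi\|^2\lesssim\gamma_q$ and $\mathbb E\operatorname{Av}[\|V+\bar\xi\|^2]\lesssim\gamma_q$;*
2. *$\mathbb E\operatorname{Av}[D_i(\bar w,z)]\lesssim\gamma_q$;*
3. *$\|\operatorname{Av}[V+e_i(z)]\|_{L^2}\lesssim\sigma\exp(-qN/(1000\kappa))$.*

*Proof.* A fixed-point argument will cancel the low-degree part of the gradient. Resampling will damp the rest.

*Step 1: a contraction.* For a statistic $U$, let
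$$Y_i(U)=\mathbb E\big[e_i\big(\pi(U(S^{\{i\}}))\big)\,\big|\,S\big],\qquad \Gamma(U)=\frac1N\sum_iY_i(U).$$
Since $S^{\{i\}}$ is independent of $\psi_i$, we have $\mathbb E_iY_i(U)=0$. Also $Y_i(0)=\xi_i$. By (3) and Jensen's inequality,
$$\|Y_i(U)-Y_i(U')\|_{L^2}^2\le8\kappa\|U-U'\|_{L^2}^2.\tag4$$
Let $k=\lfloor N/(1000\kappa)\rfloor\ge1$. On the range of $\Pi_k$, define
$$\Phi(U)=\frac{\mathcal LU}N-\frac{\Pi_k\Gamma(U)}{1-q}.$$
By Lemma 2 and (4), the Lipschitz constant of $\Phi$ is at most $k/N+2\sqrt{8\kappa k/N}\le\frac12$. Let $U$ be its fixed point.

*Step 2: $U$ is close to $U_0:=-\bar\xi$.* Put $X_i=Y_i(U_0)-\xi_i$ and $X=\frac1N\sum_iX_i$. By (4), $\|X_i\|_{L^2}^2\le16\kappa\sigma^2/N$.

For $j\ne i$, resampling $\psi_j$ changes $U_0(S^{\{i\}})$ by a vector of mean square $4\sigma^2/N^2$ that is independent of $\psi_i$. By (3), $\|X_i-\mathbb E_jX_i\|_{L^2}^2\le32\kappa\sigma^2/N^2$. The identity in Lemma 2 therefore gives $\|X\|_{L^2}^2\le48\kappa\sigma^2/N^2$.

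Since $\bar\xi$ has degree one,
$$\Phi(U_0)-U_0=-\Big(\frac1N+\frac q{1-q}\Big)\bar\xi-\frac{\Pi_kX}{1-q}.$$
Using $q\ge\kappa/N$, we conclude that
$$\|U-U_0\|_{L^2}^2\le4\|\Phi(U_0)-U_0\|_{L^2}^2\lesssim\frac{q^2\sigma^2}N+\frac{\kappa\sigma^2}{N^2}\lesssim\gamma_q.\tag5$$

*Step 3: claims 1 and 2.* Given $\omega$, the sample $S^\omega$ has the law of $S$, and $U_0(S^\omega)-U_0(S)$ has mean square $4|\omega|\sigma^2/N^2$. By (5),
$$\mathbb E[\|V+\bar\xi\|^2\mid\omega]\lesssim\gamma_q+|\omega|\sigma^2/N^2.$$
Both $\mathbb E|\omega|$ and $\mathbb E[\,|\omega|\mid i\in\omega]$ are at most $2qN$. This proves claim 1.

A nonnegative $\kappa$-smooth function $f$ satisfies $\|\nabla f\|^2\le2\kappa f$, and hence $f(u+v)\le2f(u)+\kappa\|v\|^2$. Let $\bar w_i=\pi(-\bar\xi+\xi_i/N)$, so that $\|\bar w-\bar w_i\|\le2\|\xi_i\|/N$. Then
$$D_i(\bar w,z)\le2D_i(\bar w_i,z)+4\kappa\|\xi_i\|^2/N^2 .$$
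Given $i\in\omega$, the pair $(\bar w_i,z)\in B^2$ is independent of $\psi_i$. By (2), integrating $D_i(\bar w_i,z)$ over $\psi_i$ gives at most $\|\bar w_i-z\|^2$. Moreover,
$$\|\bar w_i-z\|^2\le8\|V+\bar\xi\|^2+8\|\xi_i\|^2/N^2.$$
Claim 2 now follows from claim 1 and $\kappa\sigma^2/N^2\le\gamma_q$.

*Step 4: claim 3.* For a statistic $W$, let $TW=\mathbb E[W(S^\omega)\mid S]=\sum_J(1-q)^{|J|}W_J$. Then
$$\mathbb E[V\mid S,\ i\in\omega]=T\,\mathbb E_iU,\qquad \mathbb E[e_i(z)\mid S,\ i\in\omega]=\frac{TY_i(U)}{1-q}.$$
To see the second identity, note that its left side is obtained from $Y_i(U)$ by resampling only the indices other than $i$. Every nonzero component of $Y_i(U)$ has $i\in J$, so it is multiplied by $(1-q)^{|J|-1}$.

Averaging over $i$ and using $U=\Phi(U)$ gives
$$\operatorname{Av}[V+e_i(z)]=T\Big(U-\frac{\mathcal LU}N+\frac{\Gamma(U)}{1-q}\Big)=\frac{T(\mathrm{id}-\Pi_k)(\Gamma(U)-\bar\xi)}{1-q}.$$
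The operator $T(\mathrm{id}-\Pi_k)$ has norm at most $e^{-q(k+1)}$. By (4) and (5),
$$\|\Gamma(U)-\bar\xi\|_{L^2}^2\le8\kappa\|U\|_{L^2}^2\lesssim\kappa\sigma^2/N\le\sigma^2.$$
This proves claim 3. ∎

### 4.3 Localizing the approximate minimizers

**Theorem 4.1 (Linearization of the ERM).** *Suppose Assumption 2.1 holds, and let $\gamma=\kappa t\sigma^2/N^2$. Suppose $N\ge C_\delta(\kappa t+M^2\sigma^2)$ and $ML_3\gamma\le c_\delta$. With probability at least $1-\delta$, an ERM exists, $\|\bar\xi\|_{H^{-1}}^2\le C_\delta\sigma^2/N$, and for all $\varepsilon\ge0$ every $\varepsilon$-ERM $w$ satisfies*
$$\|w-w_*+H^{-1}\bar\xi\|_H\le C_\delta\Big(\sqrt{\varepsilon+\gamma}+L_3(\varepsilon+\gamma)+\frac{M\sigma^2}N\Big).$$

*Proof.* Let $K=C_0/\delta$ and $q=C_1\kappa t/N$. The universal constants $C_0$ and $C_1$ are chosen large, in that order. Apply Lemma 3, noting that $\gamma_q=C_1\gamma$.

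Let $F=\frac1{qN}\sum_{i\in\omega}\psi_i$. Call $(S,S',\omega)$ *good* if
$$\nabla^2F(z)\succeq\tfrac15I,\qquad \frac1{qN}\sum_{i\in\omega}L_3(\psi_i)\le KL_3,\qquad\|z-\bar w\|^2\le K\gamma_q .$$

We have $|\omega|\ge qN/2$ except with probability $e^{-qN/8}$. Given $\omega$ and $S^\omega$, the point $z\in B$ is fixed and the losses indexed by $\omega$ are independent draws from $\mathcal D$. By (2) and Lemma 6, the first condition therefore fails with probability at most $e^{-qN/8}+de^{-qN/(20\kappa)}$. Markov's inequality handles the other two conditions. In total, the triple is good except with probability $\delta/10$.

By Lemma 3 and further applications of Markov's inequality, with probability at least $1-\delta$ the sample $S$ satisfies all of the following:
$$\Pr[\text{good}\mid S]\ge\tfrac12,\qquad\|\bar\xi\|^2\le K\sigma^2/N,\qquad\operatorname{Av}[\|V+\bar\xi\|^2]\le K\gamma_q,$$
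$$\operatorname{Av}[D_i(\bar w,z)]\le K\gamma_q,\qquad\|\operatorname{Av}[V+e_i(z)]\|\le K\sigma e^{-C_1t/1000}.$$
Fix such an $S$. The hypothesis on $N$ ensures that $\|\bar\xi\|\le1/(80M)$.

Let $g=\operatorname{Av}[\nabla\psi_i(z)]$. The definition of $D_i$ gives, for every $w$,
$$\widehat P_N(w)-\widehat P_N(\bar w)=\operatorname{Av}[D_i(w,z)]+\langle g,w-\bar w\rangle-\operatorname{Av}[D_i(\bar w,z)].\tag6$$

*The first term.* Let $\tau=1/(4KL_3)$. On a good triple, for $\|v\|\le\tau$,
$$F(z+v)-F(z)-\langle\nabla F(z),v\rangle\ge\frac{\|v\|^2}{10}-\frac{KL_3\|v\|^3}6\ge\frac{\|v\|^2}{20}.$$
By convexity, the left side is at least $\|v\|\min\{\|v\|,\tau\}/20$ for every $v$.

Suppose $s:=\|w-\bar w\|\ge2\sqrt{K\gamma_q}$. Then $\|w-z\|\ge s/2$ on good triples. The other triples contribute nonnegatively, so
$$\operatorname{Av}[D_i(w,z)]\ge\frac{s\min\{s,\tau\}}{160}.$$

*The second term.* Since $\nabla\psi_i(z)=\nabla P(\pi(V))+e_i(z)$, Lemma 1 with $u=-\bar\xi$ gives
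$$\|g\|\le K\sigma e^{-C_1t/1000}+40MK\gamma_q .$$
We claim that each summand is at most $\min\{\sqrt\gamma,\tau\}/640$.

For the first summand, use $\min\{\sqrt\gamma,\tau\}\ge\sigma/(4KN(1+L_3\sigma))$ and $K^2N(1+L_3\sigma)\le C_0^2e^{3t}$, and take $C_1$ large. For the second, it suffices that $M\sqrt\gamma\le M\sigma/\sqrt N$ and $ML_3\gamma$ be small in terms of $\delta$. The hypotheses guarantee both.

*Conclusion.* For $s\ge2\sqrt{K\gamma_q}$, equation (6) now yields
$$\widehat P_N(w)-\widehat P_N(\bar w)\ge\frac{s\min\{s,\tau\}}{320}-K\gamma_q .$$
The right side exceeds $\varepsilon$ once $s\ge C_\delta(\sqrt{\varepsilon+\gamma}+L_3(\varepsilon+\gamma))$. Hence a minimizer exists, and every $\varepsilon$-ERM lies within this distance of $\bar w$.

Finally, Lemma 1 with $v=u$ gives $\nabla P(\bar w)=-\bar\xi$. By (2), $\|\bar w+\bar\xi\|\le M\|\bar w\|^2\le4KM\sigma^2/N$. ∎

## 5 Lower bounds with a quadratic population risk

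Throughout this section, $\kappa\ge2$, $N\ge160\kappa$, $\sigma>0$ and $\Lambda\ge1$. Put $p=2/\kappa$ and $n=\lceil2pN\rceil\le3pN$. Each sample is *active* with probability $p$. By Chebyshev's inequality, the number of active samples lies in $[n/4,n]$ with probability at least $0.95$.

### 5.1 Exact minimizers

**Theorem 5.1.** *There is a problem in dimension at most $(\Lambda N)^C$, with $P(w)=\frac12\|w\|^2$ and infinitely differentiable losses, that satisfies Assumption 2.1 with parameters $\kappa$, $\sigma$, $M=0$ and*
$$L_3\le C\sqrt\Lambda\,\frac{N^{3/2}\log(\Lambda N)}{\kappa\sigma}.$$
*With probability at least $0.9$, its ERM is unique and has excess risk at least $\Lambda\sigma^2/N$.*

Replacing each $\psi$ by $r^2\psi(\cdot/r)$ preserves $P$, $\kappa$, $L_3\sigma$, and the ratio of the excess risk to $\sigma^2/N$. It therefore suffices to prove the theorem for one value of $\sigma$.

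**Construction.** The parameter has two blocks, $w=(x,y)$. Linear noise writes the sample into $x$. The nonlinear part of the loss reads $x$ and pushes $y$ in a direction specific to that sample.

Set
$$m=10n^2,\qquad\ell^2=120\Lambda n,\qquad\lambda=\frac1{8\log(2000\ell^2m)}.$$
Let $\mathcal A$ consist of $0$ and all $a\in\{0,\pm1\}^m$ with $n/4\le\|a\|_1\le n$. Put $x_a=na/\|a\|_1$ and $x_0=0$. Nonzero entries of $x_a$ have magnitude at least $1$. Writing $\Delta$ for Hamming distance, we therefore have
$$\|x_a-x_b\|^2\ge\Delta(a,b),\qquad\|x_a\|^2\le4n.\tag7$$
By Lemma 7, there are unit vectors $(y_a)_{a\in\mathcal A}$ in dimension $O(\ell^4m)$ with $|\langle y_a,y_b\rangle|\le1/(4\ell^2)$ for $a\ne b$.

For $j\in[m]$ and $s\in\{\pm1\}$, define
$$v_a^{j,s}=\big(x_a,\ \ell y_a\mathbf 1\{a_j=s\}\big),\qquad F_{j,s}(\theta)=\lambda\log\sum_{a\in\mathcal A}\exp\frac{\langle\theta,v_a^{j,s}\rangle-\frac12\|x_a\|^2}\lambda,$$
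$$h_{j,s}(w)=\min_\theta\Big\{F_{j,s}(\theta)+\tfrac12\|w-\theta\|^2\Big\},$$
$$\varphi_{j,s}(w)=\tfrac12\|w\|^2-h_{j,s}(w)+h_{j,-s}(w)-2ns\,x(j),$$
where $x(j)$ is the $j$th coordinate of $x$. An active sample is $\varphi_{j,s}/p$ for a uniformly random pair $(j,s)$. An inactive sample is $0$.

Since $\varphi_{j,s}+\varphi_{j,-s}=\|w\|^2$, the mean loss is exactly $\frac12\|w\|^2$. By (7), the vectors $v_a^{j,s}$ lie in a set of diameter at most $3\ell$. In the next two lemmas we fix $(j,s)$ and omit it from the notation.

**Lemma 4 (Smoothness).** *The function $h$ is infinitely differentiable, $0\preceq\nabla^2h\prec I$, and $\nabla^2h$ is $O(\ell/\lambda)$-Lipschitz.*

*Proof.* The minimizer $\theta$ in the definition of $h$ solves $w=\theta+\nabla F(\theta)$. It is therefore smooth in $w$, with Jacobian $G=(I+\nabla^2F(\theta))^{-1}$. We obtain
$$\nabla h(w)=w-\theta=\nabla F(\theta),\qquad\nabla^2h=I-G,\qquad\nabla^3h[u,u,u]=\nabla^3F[Gu,Gu,Gu].$$
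Draw $a$ according to the weights in the sum defining $F(\theta)$. Then $\lambda\nabla^2F[u,u]$ and $\lambda^2\nabla^3F[u,u,u]$ are the second and third central moments of $\langle u,v_a\rangle$. Hence
$$|\nabla^3F[u,u,u]|\le(3\ell/\lambda)\,\|u\|\,\nabla^2F[u,u].$$
Since $\|G\|\le1$ and $G\,\nabla^2F\,G\preceq I$, we get $|\nabla^3h[u,u,u]|\le(3\ell/\lambda)\|u\|^3$. Polarization completes the proof. ∎

**Lemma 5 (Decoding).** *Let $a\in\mathcal A$, $w_a=(2x_a,\ell y_a)$ and $\|u\|\le1/(24\ell)$. Then*
$$\|\nabla h(w_a+u)-v_a\|\le\frac1{80\ell},\qquad\|\nabla h(0)\|\le\frac1{80\ell}.$$

*Proof.* Let $\theta=w_a+u-v_a=(x_a,\ \ell y_a\mathbf 1\{a_j\ne s\})+u$. Call $\langle\theta,v_b\rangle-\frac12\|x_b\|^2$ the *score* of $b$. For $b\ne a$, the score of $b$ minus the score of $a$ equals
$$-\tfrac12\|x_a-x_b\|^2+\ell^2\langle y_a,y_b\rangle\mathbf 1\{a_j\ne s,\ b_j=s\}+\langle u,v_b-v_a\rangle.$$
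This is at most $-\frac12\Delta(a,b)+\frac14+\frac18\le-\frac18\Delta(a,b)$. The total normalized weight of all $b\ne a$ is thus at most
$$(1+2e^{-1/(8\lambda)})^m-1\le4me^{-1/(8\lambda)}=\frac1{500\ell^2}.$$
Consequently $\|\nabla F(\theta)-v_a\|\le3/(500\ell)$.

Now $\nabla h(\theta+\nabla F(\theta))=\nabla F(\theta)$, and $\nabla h$ is $1$-Lipschitz. So
$$\|\nabla h(\theta+v_a)-v_a\|\le\frac6{500\ell}\le\frac1{80\ell}.$$
For the second bound, repeat the argument with $\theta=0$ and $a=0$. In that case $v_a=0$, and the score differences are at most $-\frac12\Delta(0,b)$. ∎

*Proof of Theorem 5.1.* By Lemma 4, $0\prec\nabla^2\varphi_{j,s}\preceq2I$. The losses are therefore convex and $\kappa$-smooth, and $\mathbb EL_3(\psi)\lesssim\ell/\lambda$.

By Lemma 5, $n\le\|\nabla\varphi_{j,s}(0)\|\le3n$. Thus $0<\sigma^2\le9n^2/(2p)$, which gives
$$\frac{\sigma^2}N\le14n,\qquad L_3\sigma\lesssim\sqrt{\Lambda n}\,\log(\Lambda n)\cdot n\sqrt\kappa\lesssim\sqrt\Lambda\,\frac{N^{3/2}\log(\Lambda N)}\kappa .$$

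If at most $n$ samples are active, two of them share an index $j$ with probability at most $n^2/(2m)=0.05$. So with probability at least $0.9$, the active samples have distinct indices and their number lies in $[n/4,n]$. Assume that this happens. Define $a\in\mathcal A$ by setting $a_j=s$ for each active pair $(j,s)$, and $a_j=0$ elsewhere.

Then $\widehat P_N$ is a positive multiple of the average $\bar\varphi$ of the active functions $\varphi_{j,s}$. For each active pair, $v_a^{j,s}=(x_a,\ell y_a)$ and $v_a^{j,-s}=(x_a,0)$. The linear terms average to $-2\langle x_a,x\rangle$. For $\|u\|=1/(24\ell)$, Lemma 5 gives
$$\nabla\bar\varphi(w_a+u)=(2x_a,\ell y_a)+u-(x_a,\ell y_a)+(x_a,0)-(2x_a,0)+e=u+e,$$
where $\|e\|\le1/(40\ell)<\|u\|$.

The gradient thus points outward on this sphere. Since $\bar\varphi$ is strictly convex, it has a unique minimizer, and that minimizer lies inside the sphere. Its norm is at least $\ell/2$. Its excess risk is therefore at least $\ell^2/8=15\Lambda n\ge\Lambda\sigma^2/N$. ∎

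**Remark 3 (The case $\kappa=2$).** Here every sample is active. The bound on $L_3$ holds almost surely, $L_1\lesssim\sigma$, $L_2\le2$, and the gradient at $w_*$ has bounded kurtosis. The example then meets the regularity assumptions of both the streaming and the ERM analyses of Frostig et al., with a large ball as the domain for the latter.

### 5.2 Approximate minimizers

**Theorem 5.2.** *Let $0<\varepsilon\le\sigma^2/N$. There is a problem in dimension at most $N(2\Lambda\sigma^2/(N\varepsilon))^C$, with $P(w)=\frac12\|w\|^2$, that satisfies Assumption 2.1 with parameters $\kappa$, $\sigma$, $M=0$ and*
$$L_3\le C\sqrt\Lambda\,\frac{\sigma}{\varepsilon\sqrt N}.$$
*With probability at least $0.9$, some $\varepsilon$-ERM has excess risk at least $\Lambda\sigma^2/N$.*

*Proof.* Set
$$\ell^2=\frac{2\Lambda\sigma^2}N,\quad\beta=\frac\varepsilon{20\ell^2}\le\frac1{40},\quad\tau=\beta\ell,\quad R=\ell\beta^{-50},\quad k=\Big\lceil\frac{2R^2}{\tau^2}\Big\rceil,\quad m=2^{n+2}.$$
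By Lemma 7, there are unit vectors $y_1,\dots,y_m$ in dimension $O(nk^2/\beta^2)$ whose pairwise inner products are at most $\beta/(2k)$ in magnitude.

Choose a smooth function $\phi$ that vanishes on $(-\infty,\tau]$ and satisfies $0\le\phi''\le1$, $|\phi'''|\le2/\tau$, and $\phi''=1$ on $[2\tau,\infty)$. For $s\in\{\pm1\}^m$, let
$$f_s(y)=\sum_js_j\,\phi(\langle y,y_j\rangle).$$

*Bounds on the ball of radius $R$.* Any $k$ or fewer of the $y_j$ have a Gram matrix of norm at most $1+\beta/2\le2$. If $\|y\|\le R$ and $k$ indices had $\langle y,y_j\rangle>\tau$, we would get $k\tau^2<2R^2$, which is false. So fewer than $k$ terms contribute at each such $y$. On this ball we therefore have
$$\|\nabla^2f_s\|\le1+\beta/2,\qquad\|\nabla^3f_s\|\lesssim1/\tau,\qquad\|\nabla f_s(y)\|\le2\|y\|,\qquad|f_s(y)|\le\|y\|^2 .$$

*A slow cutoff.* Let $r=(\ell^2+\|y\|^2)^{1/2}$, $u=\beta(r/\ell)^{1/50}$ and $\chi=(1-u)_+^4$. The function $\chi$ is $C^3$ and vanishes outside the ball. Differentiation gives $\|\nabla u\|\le u/(50r)$, $\|\nabla^2u\|\le u/(50r^2)$ and $\|\nabla^3u\|\lesssim u/r^3$. Where $u\le1$, it follows that
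$$\chi\le1-u,\qquad\|\nabla\chi\|\le\frac{0.08u}r,\qquad\|\nabla^2\chi\|\le\frac{0.09u}{r^2},\qquad\|\nabla^3\chi\|\lesssim\frac1{r^3}.$$
Since $\beta\le u$, the product rule gives
$$\|\nabla^2(\chi f_s)\|\le(1-u)(1+u/2)+0.32u+0.09u\le1,\qquad\|\nabla^3(\chi f_s)\|\lesssim1/\tau .$$
Both final bounds are trivial where $u>1$, so they hold everywhere.

*The losses.* Draw $s\in\{\pm1\}^m$ and a sign $\eta$ uniformly and independently. For $w=(x,y)$ with $x\in\mathbb R$, let
$$\psi(w)=\tfrac12x^2+\sqrt2\,\sigma\eta x+\frac{\mathbf 1\{\text{active}\}}p\Big(\tfrac12\|y\|^2-\chi(y)f_s(y)\Big).$$
These losses are convex and $\kappa$-smooth, with mean $\frac12\|w\|^2$ and noise level $\sigma$. Also $\mathbb EL_3(\psi)\lesssim1/\tau=20\ell/\varepsilon$, as required. The $y$-part of each loss has value and gradient zero at $y=0$. Hence some point $(\hat x,0)$ is an ERM.

*A flat direction.* If at most $n$ samples are active, then with probability at least $1-e^{-4}$ some index $j$ has $s_j=1$ in all of them. Both events occur with probability at least $0.9$.

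At $y=\ell y_j$, only the $j$th term of $f_s$ is nonzero. Moreover $\phi(\ell)\ge(1-4\beta)\ell^2/2$ and $\chi(y)\ge1-8\beta$. Each active sample therefore has
$$\tfrac12\|y\|^2-\chi(y)f_s(y)\le6\beta\ell^2.$$
The in-sample error of $(\hat x,\ell y_j)$ is at most $6\beta\ell^2n/(pN)\le\varepsilon$. Its excess risk is at least $\ell^2/2=\Lambda\sigma^2/N$. ∎

## A Proofs of Corollaries 1–3

We again take $w_*=0$ and $H=I$.

*Proof of Corollary 1.* The hypotheses give
$$\gamma\le\zeta\sigma^2/N,\qquad L_3\gamma\le\zeta^{3/2}\sigma/\sqrt N,\qquad M\sigma/\sqrt N\le\sqrt\zeta.$$
In particular $ML_3\gamma\le\zeta^2$, so Theorem 4.1 applies. It yields $\|w+\bar\xi\|\le C_\delta\sqrt\zeta\,\sigma/\sqrt N$ and $\|\bar\xi\|\le C_\delta\sigma/\sqrt N$. For $\zeta$ small enough, $w\in B$. By (2),
$$\big|P(w)-P(0)-\tfrac12\|w\|^2\big|\le M\|w\|^3.$$
The claim follows. ∎

*Proof of Corollary 2.* For (a), the excess risk is $\frac12\|w\|^2\le\|\bar\xi\|^2+\|w+\bar\xi\|^2$. Apply Theorem 4.1, using $\varepsilon+\gamma\le2\sigma^2/N$ and $L_3^2(\varepsilon+\gamma)^2\le t^2\rho\,\sigma^2/N$.

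For (b), first suppose that $\varepsilon\le\kappa\sigma^2/N^2$. Then $\rho\le4(\kappa L_3\sigma)^2/N^3$. If $c$ is small, the example of Theorem 5.1 has mean Lipschitz constant at most $L_3$.

Otherwise $\rho\le4NL_3^2\varepsilon^2/\sigma^2$, and the same is true of the example of Theorem 5.2. Its dimension is at most $(\rho N)^C$, because $\sigma^2/(N\varepsilon)\le N$. ∎

*Proof of Corollary 3.* Young's inequality gives $(\kappa tL_3\sigma)^{2/3}\le\kappa t+L_3^2\sigma^2$. The hypothesis of (a) also gives $L_3\sigma\le\sqrt N$, so both conditions of Corollary 1 hold. Part (b) is Theorem 5.2 with $\varepsilon=\zeta\sigma^2/N$. ∎

## B Probability tail inequalities

**Lemma 6 (Matrix Chernoff bound; Tropp, 2012).** *Let $X_i$ be finitely many independent $d\times d$ matrices with $0\preceq X_i\preceq\kappa I$ and $\sum_i\mathbb EX_i\succeq\mu I$. Then*
$$\Pr\Big[\lambda_{\min}\Big(\sum_iX_i\Big)\le\frac\mu2\Big]\le d\,e^{-\mu/(8\kappa)}.$$

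**Lemma 7 (Nearly orthogonal vectors).** *For $m\ge2$ and $\nu\in(0,1)$, there are $m$ unit vectors in dimension $d=\lceil4\nu^{-2}\log m\rceil$ whose pairwise inner products are at most $\nu$ in magnitude.*

*Proof.* Draw the vectors independently and uniformly from $\{\pm d^{-1/2}\}^d$. By Hoeffding's inequality, each pair fails with probability at most $2e^{-d\nu^2/2}\le2/m^2$. There are fewer than $m^2/2$ pairs, so with positive probability none fails. ∎
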